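# The Expressive Power of a Source Program in Analogical Logic Program Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In analogical logic program synthesis, a learner must output a correct program which is similar to a given source program. We ask which concepts have such a program. When the similarity keeps every inference step, we show that only the size of the source's explanations matters, and that their shape does not. We then identify this size exactly: up to a constant factor and the cost of reading the input, it is the running time of a nondeterministic Kolmogorov–Uspenskii machine. In particular, the two-clause source defining the natural numbers yields precisely nondeterministic linear time on these machines. The same source yields nondeterministic time $2^{O(n)}$ if the similarity may merge steps, and every recursively enumerable language if it may drop steps.

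## 1 Introduction

This paper studies how strongly a source program restricts Analogical Logic Program Synthesis (ALPS). Sadohara and Haraguchi [10] call a target program similar to a source program when its explanations can be abstracted into those of the source. For instance,

$$\textit{reverse}=\left\{\begin{array}{l}\texttt{rev([],[])}\leftarrow\\ \texttt{rev([A|X],Y)}\leftarrow\texttt{rev(X,Z),append(Z,[A],Y)}\end{array}\right\}$$

is similar to

$$\textit{natural-number}=\left\{\begin{array}{l}\texttt{nn(0)}\leftarrow\\ \texttt{nn(s(X))}\leftarrow\texttt{nn(X)}\end{array}\right\}$$

under the abstraction which replaces the first list by its length and forgets `append`. They propose the source as a means of choosing a bias, and hope to use it to obtain more efficient programs. Their later paper [11] gives methods for refuting a similarity under which no correct program exists. This suggests the following problem.

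**Given** a source program $P$,

**Determine** the class of concepts which have a correct program similar to $P$.

The answer depends on how much the abstraction may forget. If it may forget `append`, it may forget any subroutine, and every recursively enumerable language is obtained. The main case is therefore that of a *faithful* similarity, which may forget arguments but keeps every inference. We show that this case reduces to a basic question on Horn clauses: what can be computed with $O(t)$ inferences, when one inference may unify terms of any size?

Several authors have studied that measure. Shapiro [13] relates it to alternating Turing machines, with bounds that also depend on the size of the goals. Lingas [8] shows how derivations can be balanced with a constant-factor increase in length. The closest work is that of Itai and Makowsky [4], who simulate a multitape Turing machine with one inference per step. In the other direction, linear unification [9] lets a nondeterministic random access machine with unit costs simulate $t$ inferences in time $O(t)$. These two bounds concern different machines, and we know of no earlier result matching inferences with the steps of a standard machine in both directions.

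We prove that the machine of Kolmogorov and Uspenskii [5] gives such a match. Each side has an ability which the other appears to lack. The machine rewires a cyclic graph in place, whereas a logical variable is bound only once. A program can share a term among arbitrarily many places and unify two large terms in one step, whereas the machine has bounded degree and acts locally.

Firstly, we show that sources are ordered exactly by the growth of their explanations. Secondly, we prove the equivalence with Kolmogorov machines. Finally, we determine the power of *natural-number* under each kind of forgetting described in [10].

## 2 Preliminaries

A program is a finite set of definite clauses. Clause bodies are sequences, and all terms are finite. An *explanation* of a ground atom $A$ is a finite tree of ground atoms with root $A$, in which each node together with its children is a ground instance of a clause. Its *size* is its number of nodes, which is the length of the corresponding SLD-refutation.

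A word over a finite alphabet is represented by a list of constants. A *concept* is a set $R$ of $m$-tuples $x=(w_1,\ldots,w_m)$ of words. It is a *language* if $m=1$. A machine receives $x$ as the word $w_1\#\cdots w_m\#$, whose length we denote by $|x|$.

A program $Q$ *defines* $R$ by the predicate $p$ if, for every tuple $x$ of words, $p(x)$ has an explanation iff $x\in R$. For $x\in R$, $\mathrm{size}_Q(x)$ denotes the least size of such an explanation. Auxiliary predicate and function symbols are allowed. Adding unused function symbols does not change $\mathrm{size}_Q$, since subterms headed by them can be replaced by `[]`.

We use the *symbol-abstraction mappings* of [10, Definitions 11 and 12]. Such a mapping $\phi$ renames symbols, and deletes or permutes their arguments. It fixes variables, is defined on all function symbols, and may be undefined on some predicate symbols. It commutes with substitution [10, Lemma 13]. A program $Q$ is similar to $P$ w.r.t. $\phi$ iff every clause of $\phi(Q)$ is $\theta$-subsumed by a clause of $P$ [10, Theorem 14].

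A *term graph* is a finite acyclic graph whose nodes are distinct variables, or symbols with ordered children. An *equation* is an additional undirected edge. A *solution* is a substitution under which the two ends of each equation denote the same term.

A *skeleton* for an atom $A$ is a finite tree of clauses, renamed apart, with one child for each body atom. Its equations join $A$ to the head of the root, and each body atom to the head of the corresponding child. A ground atom has an explanation of size $j$ iff it has a solvable skeleton with $j$ clauses.

## 3 Faithful Similarities between Logic Programs

Example 2 of [10] shows three ways in which an abstraction shortens an explanation. At the level of clauses they are as follows.

- (a) Atoms outside the domain of $\phi$ are dropped, together with the clauses having such heads.
- (b) Body atoms with the same image are merged.
- (c) Body atoms which the source clause does not need are dropped.

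We first consider similarities which use none of them.

**Definition 1.** A program $Q$ is *faithful to $P$ w.r.t. $\phi$* if $\phi$ is defined on all predicate symbols of $Q$ and, for every $C\in Q$, the clause $\phi(C)$ is an instance of a clause of $P$.

A faithful program is similar to its source, and $\phi$ maps its explanations node for node to explanations in the source.

*Example 1.* The abstraction of *reverse* in the introduction uses (a). The following program is faithful to *natural-number*, when both predicates are abstracted to the length of their first argument.

$$\begin{array}{ll}\texttt{rev([],[])}\leftarrow & \texttt{rev([A|X],Y)}\leftarrow\texttt{acc(X,[A],Y)}\\ \texttt{acc([],Y,Y)}\leftarrow\quad & \texttt{acc([A|X],Z,Y)}\leftarrow\texttt{acc(X,[A|Z],Y)}\end{array}$$

**Definition 2.** Let $P$ be a program with a distinguished unary predicate $q$. Let $t_P(n)$ be the supremum of the sizes of the explanations of $q(\mathtt s^n(\mathtt 0))$. We call $P$ a *source* if $n<t_P(n)<\infty$ for all $n$.

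The class $\mathrm{Syn}(P)$ consists of the concepts defined, by some predicate $p$, in a program which is faithful to $P$ w.r.t. a mapping $\phi$ satisfying
$$\phi(p(w_1,\ldots,w_m))=q(\mathtt s^{|w_1|}(\mathtt 0)).$$

The other predicates and function symbols of a source are arbitrary. Its explanations may be chains, balanced trees, or trees of irregular shape. The following theorem shows that this makes no difference.

**Theorem 3.** *Let $P$ be a source. A concept $R$ is in $\mathrm{Syn}(P)$ iff some program $Q_0$ defines $R$ with $\mathrm{size}_{Q_0}(x)=O(t_P(|w_1|))$ for $x\in R$.*

Growth, on the other hand, always makes a difference. The next theorem requires neither constructibility of the bounds nor any assumption from complexity theory.

**Theorem 4.** *For sources $P$ and $P'$, $\mathrm{Syn}(P)\subseteq\mathrm{Syn}(P')$ iff $t_P=O(t_{P'})$.*

## 4 Explanations and Kolmogorov Machines

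By Theorem 3, it remains to find out what explanations of a given size can do. We use the machine of [5] in a nondeterministic form with numbered ports.

**Definition 5.** Fix a finite set of labels, each of which determines a number of ports. A *pattern* consists of finitely many labelled vertices, one of them *active*, and a matching on their ports. Matched pairs are *edges* and unmatched ports are *open*. A *configuration* is a pattern without open ports.

A *Kolmogorov machine* $M$ has finitely many rules. A rule consists of a connected pattern $H$, a pattern $H'$, a bijection between their open ports, and possibly an input letter. It applies when the configuration contains an injective copy of $H$ at the active vertex, and the letter, if present, is next in the input. It consumes the letter, replaces the copy by $H'$, and reattaches edges at the open ports according to the bijection.

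The machine starts from one vertex without ports. It accepts if it can consume the whole input and give the active vertex an accepting label. The least number of steps needed to accept $x$ is $\mathrm{time}_M(x)$.

Such a machine can hold a finite control in the label of the active vertex and use the edges of that vertex as heads. It can thus execute any algorithm on linked records in which each record has a bounded number of incoming and outgoing links. Our main theorem is the following.

**Theorem 6.** *Let $R$ be a concept.*

1. *For every program $Q$ defining $R$, there is a Kolmogorov machine $M$ accepting $R$ with $\mathrm{time}_M(x)=O(\mathrm{size}_Q(x)+|x|)$.*
2. *For every Kolmogorov machine $M$ accepting $R$, there is a program $Q$ defining $R$ with $\mathrm{size}_Q(x)=O(\mathrm{time}_M(x))$.*

For the first part, the machine guesses a whole skeleton before unifying anything. At that point the term graph still has bounded degree. We then use the algorithm of Paterson and Wegman [9], modified to avoid its pointers to class representatives.

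**Lemma 7.** *Fix $d$. Consider term graphs with $N$ nodes, given on a linked list, in which each node has at most $d$ incident edges, equations included. A Kolmogorov machine can decide their solvability in $O(N)$ steps.*

For the second part, we represent an edge by a logical variable. When a vertex is created, we guess the edge through which it will next be reached, and bind that variable to a record of the vertex. The difficulty is soundness. A pure program cannot test whether a variable is bound, so after a wrong guess it may read a record which nobody has written. We shall arrange that every such derivation forces a term to contain itself.

We use an intermediate machine. Its principal ports, and the cycles which arise from wrong guesses, are modelled on the principal ports and vicious circles of Lafont's interaction nets [7].

**Definition 8.** A *wire machine* is a finite automaton which manipulates wires. Each wire has two ends, called *twins*. An end lies either in the *hand*, a sequence whose length is determined by the state, or at a port of a stored vertex. A vertex whose label $f$ has arity $k$ has one *principal* port and $k$ *auxiliary* ports. Each transition carries one of the following operations, consistently with the lengths of the hand.

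- *read* $a$: consume the input letter $a$.
- *permute* $\pi$: reorder the hand.
- *new*: create a wire and put both ends at the front of the hand.
- *pack* $f$: move the first $k+1$ ends in the hand to the ports of a new vertex labelled $f$, the first one to the principal port.
- *unpack* $f$: this is *legal* only if the twin of the first end in the hand is at the principal port of a vertex labelled $f$. Destroy that wire and that vertex, and put the $k$ auxiliary ends at the front of the hand.

A *path* is a sequence of consecutive transitions from the initial state to the final state. The hand is empty in both states, and the store is initially empty. A path is *legal* if all its unpacks are legal. A legal path is *clean* if it leaves the store empty.

**Lemma 9.** *For every Kolmogorov machine $M$ there is a wire machine with the following properties. Every word read by a legal path is accepted by $M$. Every word accepted by $M$ in $T\ge1$ steps is read by a clean path of length $O(T)$.*

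**Definition 10.** The *program of a wire machine* has a predicate $m_\sigma$ for each state $\sigma$. Its arguments are the unread input, a *clock*, and the hand. It contains the clauses $r(W)\leftarrow m_{\rm initial}(W,K)$ and $m_{\rm final}([\,],K)\leftarrow$. For each transition from $\sigma$ to $\tau$ it contains the corresponding clause below, where $\bar X$ and $\bar Y$ are sequences of distinct variables.

$$\begin{array}{lrcl}
\textit{read }a:& m_\sigma([a|W],K,\bar X)&\leftarrow& m_\tau(W,K,\bar X)\\
\textit{permute }\pi:& m_\sigma(W,K,\bar X)&\leftarrow& m_\tau(W,K,\pi\bar X)\\
\textit{new}:& m_\sigma(W,K,\bar X)&\leftarrow& m_\tau(W,K,Y,Y,\bar X)\\
\textit{pack }f:& m_\sigma(W,\mathtt c(K,Z),f(\bar Y,\mathtt c(K,Z),Z),\bar Y,\bar X)&\leftarrow& m_\tau(W,K,\bar X)\\
\textit{unpack }f:& m_\sigma(W,\mathtt c(K,Z),f(\bar Y,V,\mathtt c(K,Z)),\bar X)&\leftarrow& m_\tau(W,K,\bar Y,\bar X)
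\end{array}$$

**Lemma 11.** *Every explanation of $r(w)$ follows a legal path reading $w$. Conversely, a clean path of length $T$ reading $w$ gives an explanation of $r(w)$ of size $T+2$.*

*Example 2.* Let $f$ and $g$ have arity one. The path *new*, *unpack* $f$, *pack* $g$ is illegal, because it unpacks a vertex which does not exist. Its second step nevertheless succeeds, with $X=f(Y,\ldots)$. Emptying the hand then requires $Y=g(X,\ldots)$, and the two equations have no finite solution.

Theorems 3 and 6 together solve the problem of the introduction for faithful similarities.

**Corollary 12.** *Let $P$ be a source. Let $R$ be a language or, more generally, a concept with $|x|=O(t_P(|w_1|))$ for $x\in R$. Then $R\in\mathrm{Syn}(P)$ iff a Kolmogorov machine accepts $R$ in time $O(t_P(|w_1|))$.*

## 5 Synthesis from *natural-number*

We now return to the source of the introduction, for which $t_P(n)=n+1$. Call a program *flat* if every argument in it has the form $[a_1,\ldots,a_j|u]$, where $j\ge0$, the $a_i$ are constants, and $u$ is a variable or a constant.

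**Theorem 13.** *Consider the languages defined by programs similar to natural-number, with $\phi(p(w))=\mathtt{nn}(\mathtt s^{|w|}(\mathtt 0))$.*

1. *Flat faithful programs define exactly the languages accepted in linear time by nondeterministic multitape Turing machines.*
2. *Faithful programs define exactly the languages accepted in linear time by nondeterministic Kolmogorov machines.*
3. *If (b) alone is allowed, the class is $\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$.*
4. *If (a) or (c) is allowed, the class consists of all recursively enumerable languages.*

Part 3 is related to the NEXPTIME-completeness of nonrecursive logic programs with function symbols [2].

*Example 3.* Sorting is the transformation proposed in [10]. Encode a sequence of bit strings as one word with separators, and let $R$ relate it to its lexicographically sorted version. A Kolmogorov machine accepts $R$ in linear time by building and traversing a trie. Hence sorting has a program faithful to *natural-number*, with one inference for each symbol of the unsorted word and one final fact. The same conclusion holds for every linear-time algorithm which rewires a graph of bounded degree in place.

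## 6 Concluding Remarks

We have shown that choosing a source for faithful synthesis amounts to choosing a time bound for nondeterministic Kolmogorov machines. For *natural-number*, both faithfulness and the coverage of an example are decidable. Hence enumeration identifies in the limit a faithful program for every language in the resulting class.

Our results allow auxiliary symbols in the target. They measure the size of an explanation, and do not bound the search needed to find it.

Two questions remain. Lemma 11 relies on the occurs check, and we do not know whether Theorem 6 holds over rational trees. We also do not know whether its second part extends to Schönhage's machines [12], whose graphs have unbounded in-degree. By Theorem 6, such an extension is equivalent to a constant-factor simulation of nondeterministic Schönhage machines by nondeterministic Kolmogorov machines.

## A Appendix

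**Proof of Theorem 3.** (only-if part) The mapping $\phi$ sends an explanation of $p(x)$ to an explanation of $q(\mathtt s^{|w_1|}(\mathtt 0))$ of the same size.

(if part) Let $Q_0$ define $R$ by $r$, with sizes at most $c\,t_P(|w_1|)$ for a positive integer $c$. Regard the predicates of $Q_0$ as new function symbols. A *move* is a ground instance of the pair $(G,G)$, or of a pair
$$([H|G],\ [B_1,\ldots,B_k|G])\qquad\text{with } H\leftarrow B_1,\ldots,B_k\text{ in }Q_0.$$
Then $[r(x)]$ reaches $[\,]$ in exactly $j$ moves iff $r(x)$ has an explanation of size at most $j$. Composing $c$ such pairs by unification in all possible ways gives a finite set $U$ of pairs. Its ground instances are exactly the pairs connected by $c$ moves.

For a term $u$ of $P$, form $\hat u$ as follows. Replace $\mathtt 0$ by $[\,]$, each occurrence of $\mathtt s(\cdot)$ by $[E|\cdot]$ with a new variable $E$, and each other symbol by a new copy. For an atom $A=b(u_1,\ldots,u_j)$, put $\hat A\langle g,g'\rangle=\hat b(\hat u_1,\ldots,\hat u_j,g,g')$.

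For each clause $A\leftarrow B_1,\ldots,B_k$ of $P$ and each $(g,g')\in U$, renamed apart, let $Q$ contain
$$\hat A\langle g,G_k\rangle\leftarrow\hat B_1\langle G_0,G_1\rangle,\ldots,\hat B_k\langle G_{k-1},G_k\rangle .$$
Here $G_0$ stands for $g'$, and $G_1,\ldots,G_k$ are new variables. Whenever the head has a most general unifier $\theta$ with $\hat q(X_1,[r(X_1,\ldots,X_m)],[\,])$, also add the clause obtained by replacing the head by $p(X_1,\ldots,X_m)$ and applying $\theta$. Thus $p(x)$ has an explanation iff $\hat q(w_1,[r(x)],[\,])$ has one.

Let $\phi$ map $[E|X]$ to $\mathtt s(X)$, the copied function symbols to their originals, and all other function symbols to $\mathtt 0$. Let it map $\hat b$ to $b$, deleting the last two arguments, and $p$ to $q$, keeping the first argument. Then $Q$ is faithful to $P$.

By induction on explanations, if $\hat b(\ldots,g,g')$ has an explanation then $g$ reaches $g'$. So $p(x)$ has an explanation only if $x\in R$.

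Conversely, let $x\in R$ and $w_1=a_1\cdots a_n$. Define a map $\lambda$ on ground source terms by
$$\lambda(\mathtt 0)=[\,],\qquad\lambda(\mathtt s(u))=[e(u)|\lambda(u)],$$
copying the other symbols. Here $e(\mathtt s^i(\mathtt 0))=a_{n-i}$ for $i<n$, and $e(u)=[\,]$ for all other $u$. Then $\lambda(\mathtt s^n(\mathtt 0))=w_1$. If $\theta$ grounds a source clause, then $\lambda(u\theta)=\hat u\theta'$ for all its terms $u$. Here $\theta'$ sends $X$ to $\lambda(X\theta)$, and sends the variable $E$ of an occurrence $\mathtt s(v)$ to $e(v\theta)$.

Take an explanation of $q(\mathtt s^n(\mathtt 0))$ of size $t_P(n)$, and a sequence of $c\,t_P(n)$ moves from $[r(x)]$ to $[\,]$. Apply $\lambda$ to the explanation and assign successive blocks of $c$ moves to its nodes in preorder. Give each node, as its last two arguments, the terms before and after the blocks of its subtree. The result explains $\hat q(w_1,[r(x)],[\,])$. □

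**Proof of Theorem 4.** The if part follows from Theorem 3. For the converse, let
$$R=\{(a^n,a^j)\mid q(\mathtt s^n(\mathtt 0))\text{ has an explanation of size }j\text{ in }P\}.$$
To define $R$, convert $a^n$ to a numeral and run $P$ with a difference list to which each clause contributes one $a$. The explanations have size $O(n+t_P(n))$, so $R\in\mathrm{Syn}(P)$.

Suppose $R\in\mathrm{Syn}(P')$, and put $j=t_P(n)$. Then $p(a^n,a^j)$ has a solvable skeleton with at most $t_{P'}(n)$ clauses. Use the same clauses as a skeleton for $p(a^n,Y)$. Its term graph has $N=O(t_{P'}(n))$ nodes. Hence the most general solution sends $Y$ to a term $y$ of depth at most $N$, and $a^j$ is an instance of $y$.

If $j>N$, then $y=[y_1,\ldots,y_i|Z]$ with $i<j$, where $Z$ is a variable and each $y_l$ is $a$ or a variable other than $Z$. So $a^{j+1}$ is also an instance of $y$, and $(a^n,a^{j+1})\in R$. This contradicts the maximality of $j$. Therefore $t_P(n)\le N$. □

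**Proof of Lemma 7.** Each node is *fresh*, *open* or *finished*, and all are initially fresh. Call the following procedure $\mathrm{Finish}(u)$ on every node $u$, and accept if no call rejects.

1. If $u$ is finished, return. If it is open, reject. Otherwise make it open and start a list $C=(u)$.
2. Scan the members $v$ of $C$, including those appended during the scan. For each $v$, first call Finish on every parent of $v$. Then make open, and append to $C$, every fresh node joined to $v$ by an equation.
3. Reject if an equation leaves $C$, or if two non-variable members carry different symbols.
4. In the sublist of non-variable members, add equations between the corresponding children of each two consecutive members. Make all members of $C$ finished.

When a list reaches step 3, all parents of its members are already finished. Consequently step 4 adds no equation at a member of $C$ or at a finished node. By step 3, the equations at a finished node therefore always stay within its list.

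Suppose that no call rejects. Then the lists partition the nodes, and every equation lies within one list. The non-variable members of a list have the same symbol, and their corresponding children lie in a common list which is finished later. Assign values to the lists in reverse order of finishing, giving a constant to any list consisting of variables. This is a solution.

Conversely, fix a ground solution. By induction, every added equation holds in it, and all members of a list have the same value. A nested call starts from a parent, so the values of the open lists strictly increase in size along the recursion stack. A parent of a member of the latest list is therefore not open, and step 1 does not reject.

Once the parents of $v$ are finished, $v$ receives no further equations. At that moment a node joined to $v$ by an equation is not finished, by the observation following the procedure. Nor is it in an earlier open list, whose value is smaller. So it belongs to $C$ or is appended to $C$. Since the members of $C$ have equal values, step 3 does not reject.

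Each node enters one list and receives at most two new equations for each edge from a parent. Thus degrees stay bounded and there are $O(N)$ calls. Step 3 takes $O(|C|)$ steps, by temporarily marking the members of $C$. Store the lists and the recursion stack as chains of auxiliary vertices. Link each list cell to its node, and each stack frame to the first, current and last cells of its list. All degrees are bounded, and the total time is $O(N)$. □

**Proof of Lemma 9.** We first modify $M$ to keep all its vertices on a circular list, through two extra ports each. Each rule becomes finitely many rules, which also cover the list neighbours of the replaced vertices. Before accepting, the machine deletes vertices and their edges one at a time, until only an active vertex without ports remains. A step creates $O(1)$ vertices, so the time grows by a constant factor.

Represent edges by wires. The label of the active vertex is kept in the state, and the ends at its ports are kept in the hand. Any other vertex, with label $b$, is stored with a label $(b,i)$, where its port $i$ is the principal one.

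For each rule $(H,H')$, fix a spanning tree of $H$ rooted at the active vertex. If the state records the active label of $H$, the rule can be simulated as follows, permuting the hand as necessary.

1. Read the letter of the rule, if there is one.
2. Unpack the other vertices of $H$ along the tree. Use the label $(b,i)$ for a vertex labelled $b$ which the tree enters through port $i$.
3. For each remaining edge of $H$, the ends at its two ports are now in the hand. Apply *pack* $\top$ to one and *unpack* $\top$ to the other, where $\top$ is a nullary label used nowhere else. This is legal iff the ends are twins, and it destroys their wire.
4. The hand now holds the ends at the open ports of $H$. Create wires for the edges of $H'$, and pack its non-active vertices with nondeterministically chosen principal ports.

The final state is entered when $M$ accepts. Since unpacking destroys a vertex, legal execution of steps 2 and 3 finds an injective copy of $H$. So a legal path simulates an accepting computation.

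Conversely, in an accepting computation every non-active vertex is eventually replaced by some rule. When packing it, choose the port through which the tree of that rule will enter it. This gives a clean path with $O(1)$ operations per step. □

**Proof of Lemma 11.** (soundness) An explanation of $r(w)$ follows a path reading $w$. We must show that this path is legal.

An *item* is an entry of the hand, from the operation which inserts it to the operation which removes it. Items are determined by the path, whether or not it is legal. The explanation gives each item a ground term as its *value*. The two items of a *new* have equal values.

The first item removed by a pack or an unpack is its *principal item*. The other items removed by a pack, and those inserted by an unpack, are its *auxiliary items*. Their values are proper subterms of the principal value.

Let $K_t$ be the clock just before operation $t$. If operation $t$ is a pack or an unpack, every later clock is a proper subterm of $K_t$. So distinct such operations have distinct clocks. The clock of a pack is the last argument but one of its principal value, and the clock of an unpack is the last argument. Hence no two packs, and no two unpacks, have the same principal value.

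Call a pack $t$ and an unpack $t'$ *partners* if their principal values are equal. Each operation has at most one partner. Partners have the same label and the same auxiliary values. Moreover $K_t=\mathtt c(K_{t+1},K_{t'})$, which implies $t<t'$.

For an item inserted by *new*, define its *track* as follows. Start with that item. Whenever the current item is removed as the $i$th auxiliary item of a pack which has a partner, continue with the $i$th auxiliary item of the partner. A track moves forward in time and has a constant value. Each item has at most one predecessor, and the items of a *new* have none, so distinct tracks are disjoint.

*Claim.* Every pack or unpack $o$ has a partner. The principal items of $o$ and its partner end the two tracks of one *new*.

We use downward induction on the size of the principal value $v$ of $o$. Any operation with an auxiliary item of value $v$ has a larger principal value, and so has a partner.

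Start at the principal item of $o$ and go backward. If the current item was inserted by an unpack, that unpack has a partner, and we pass to the corresponding auxiliary item of the partner. Time decreases, so we arrive at a *new*.

The other track of this *new* also has value $v$. It therefore cannot end with the removal of an auxiliary item by a pack. The hand is finally empty, so this track ends with the principal item of some operation $o'$. The two tracks are disjoint, so $o'\ne o$. Since $o$ and $o'$ have the same principal value, they are partners. This proves the claim.

Now execute the path. We show by induction on time that each wire end follows its track, and that each unpack legally removes the vertex created by its partner. Consider an unpack. By the claim, the twin of the first end in the hand was attached to a principal port by the partner, which came earlier and has the same label. That vertex is still stored, because earlier unpacks removed only the vertices of their own partners. So the unpack is legal, and it releases the auxiliary ends as their tracks prescribe.

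(completeness) Take a clean path of length $T$. Put $K_{T+1}=[\,]$, and define the earlier clocks downward by

$$K_t=\begin{cases}\mathtt c(K_{t+1},K_{t'})&\text{if $t$ packs a vertex which is removed at $t'$},\\ \mathtt c(K_{t+1},[\,])&\text{if $t$ is an unpack},\\ K_{t+1}&\text{otherwise.}\end{cases}$$

Each wire $\omega$ is destroyed at some time $t'$, together with a vertex packed at some time $t$. Let $f$ be the label of this vertex and $\omega_1,\ldots,\omega_k$ the wires at its auxiliary ports. These wires are destroyed after $t'$. So we may define, by downward induction on $t'$,
$$\mathrm{val}(\omega)=f(\mathrm{val}(\omega_1),\ldots,\mathrm{val}(\omega_k),K_t,K_{t'}).$$
Every packed vertex is removed together with the wire at its principal port. Hence these values turn each operation into a ground instance of its clause. Adding the initial clause and the final fact gives the explanation. □

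**Proof of Theorem 6.** For part 1, the machine builds $p(x)$ as a tree and guesses a skeleton, keeping the pending body atoms on a stack. Each clause is copied as a graph of constant size, with one node for each of its variables. A skeleton with $j$ clauses thus gives a term graph of bounded degree with $O(j+|x|)$ nodes. Apply Lemma 7.

For part 2, apply Lemmas 9 and 11. Add clauses which form $w_1\#\cdots w_m\#$ with `append` and pass it to $r$. They cost $O(|x|)$ inferences, and $|x|\le\mathrm{time}_M(x)$. □

**Proof of Theorem 13.** (part 1) Book and Greibach [1] proved that every language accepted in linear time by a nondeterministic multitape Turing machine is accepted by one which reads an input letter at every step. We encode such a machine in the standard way (compare [4]). Represent each tape by two lists of constants, and each transition by clauses of the form
$$m_\sigma([a|W],\ldots)\leftarrow m_\tau(W,\ldots).$$
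Add facts $m_\sigma([\,],\ldots)\leftarrow$ for the accepting states. Obtain the clauses for $p$ by specializing these clauses to the initial configuration. The program is flat and faithful.

Conversely, let $Q$ be flat and faithful. An explanation of $p(w)$ is a chain of $n+1$ clauses, where $n=|w|$. A Turing machine guesses them in turn and keeps the current goal as a term graph. Regarding each $[a|\cdot]$ as a unary symbol, every node has at most one child. For each clause, the machine adds a copy and solves the equations between the arguments of the goal and those of the head.

An equation between a node and itself is discarded. An equation between distinct nodes $u,v$ fails if one lies below the other, or if both are non-variables with different symbols. Otherwise, name them so that $v$ is a variable if either is. Delete $v$ and redirect all references to it to $u$. If $v$ had a child, add an equation between that child and the child of $u$. This is a correct unification step and keeps the graph acyclic. It deletes a node, so there are $O(n)$ such steps in all.

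The goal, the new clause and the pending equations refer to boundedly many nodes. Erase the nodes unreachable from these. Since out-degrees are at most one, only boundedly many of the remaining nodes are so referenced, have several parents, or have no child. Keep those nodes and their connections in the finite control. Keep the chains between them in a fixed number $d$ of double-ended queues $D_1,\ldots,D_d$.

The tests above then use only the finite control. Each step needs $O(1)$ operations at the ends of queues, erasures of whole queues, and concatenations. Erasures are paid for by earlier insertions. Concatenate by moving the shorter queue into the longer one; see [6] for a stronger, real-time method. The quantity
$$\sum_{i<j}\min(|D_i|,|D_j|)$$
falls in a concatenation by at least the number of symbols moved, and rises by less than $d$ in any other insertion. So $O(n)$ queue operations suffice. A queue can be kept on a tape with two heads, and such tapes are simulated in real time by ordinary tapes [3].

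(part 2) This is Corollary 12.

(part 3) With (b) alone, a node whose image is $\mathtt{nn}(\mathtt s^{i+1}(\mathtt 0))$ has only children with image $\mathtt{nn}(\mathtt s^i(\mathtt 0))$. A node with image $\mathtt{nn}(\mathtt 0)$ is a leaf. Explanations therefore have size $2^{O(n)}$. Turing machines simulate Kolmogorov machines with polynomial overhead, so the language is in NE by Theorem 6.

Conversely, let $P_k$ be *natural-number* with its body atom repeated $k$ times. Then $t_{P_k}(n)=1+k+\cdots+k^n$. By Corollary 12, every language in NE belongs to $\mathrm{Syn}(P_k)$ for some $k$. A program faithful to $P_k$ is similar to *natural-number* using only (b).

(part 4) Every program defines a recursively enumerable language. Conversely, by Theorem 6, every such language is defined by a predicate $r$ in some program $Q_0$. Give each atom of $Q_0$ an additional first argument $[\,]$, and add

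$$\begin{array}{ll}p([\,])\leftarrow r([\,],[\,]) \qquad& p([A|X])\leftarrow \ell(X),\ r([\,],[A|X])\\ \ell([\,])\leftarrow & \ell([A|X])\leftarrow\ell(X).\end{array}$$

Abstract $p$ and $\ell$ to the length of their argument. If $\phi$ is undefined on the predicates of $Q_0$, the similarity uses only (a). If $\phi$ instead maps those predicates to `nn` through their first argument, the similarity uses only (c). □
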